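\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{When Exposure Undoes Polarization\\ in the Indoctrination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ikan and Lagziel (2023) show that exposure raises polarization in the indoctrination game with three equally spaced opinions, and leave the general case open. We find a sharp threshold for the general case, at one half of the maximal Esteban--Ray polarization. From any level below it, additional exposure can bring polarization arbitrarily close to zero, already with four opinions. Once the threshold is reached, polarization stays above a universal positive fraction of its maximum at all higher exposure levels, whatever the number and location of the opinions. We also show that with sufficiently many equally spaced opinions, polarization strictly decreases at low exposure levels. Finally, opinions that are almost equally spaced can approximate any continuous path of opinion distributions, on any range of exposure levels bounded away from full exposure.
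\end{abstract}

\noindent\emph{JEL} classification numbers: C72; D62; D72.

\section{Introduction}

A quarrel needs two things: a difference of opinion, and a chance to hear it. Two factions of one party hear each other well, but have little to fight over. Two rival parties have much to fight over, but may hardly hear each other. So when people become more exposed to distant views, existing quarrels do not merely grow louder. New ones become worth having, and they may drown out the old. Whether the debate then looks more polarized depends on where the new quarrels take place.

The \emph{indoctrination game} of Ikan and Lagziel (2023) is a natural setting for this question. Players hold fixed opinions on a line and pay to voice them. Each wants the opinions she hears to be close to her own, and an exposure level determines how quickly a voice fades with distance. For three equally spaced opinions, Ikan and Lagziel prove that exposure strictly raises the polarization of the debate and lowers the long-run share of the middle opinion. They leave general sets of opinions for future research. Our goal is to determine how much of their conclusion carries over, and we provide three results.

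The first, Theorem \ref{thm:threshold}, is a lower bound with a matching example. Normalized by the range of opinions, the polarization index lies between $0$ and $1/4$. We prove that if it is at least $1/8$ at some exposure level, then it is at least $c$ at every higher level, where $c>0$ is one constant for all games. The number $1/8$ cannot be lowered. With four opinions, exposure can take the index from almost $1/8$ to almost $0$, and with $2m+2$ opinions it can do so $m$ times. The threshold has a simple origin: when exposure is low, a dispute among neighbors takes two sides, and splitting each of two poles into equal halves cuts the index exactly in half.

These examples use very uneven gaps between opinions, so one may hope that equal spacing restores monotonicity. Theorem \ref{thm:equal} shows that it does not. If the opinions are $1,2,\dots,k$ and $k$ is sufficiently large, then polarization strictly decreases on an initial interval of exposure levels.

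The third result concerns the entire distribution of opinions. Prescribe a distribution for each exposure level in $[0,b]$, where $b<1$, subject only to continuity. Theorem \ref{thm:any} provides a single set of opinions, with gaps as nearly equal as we wish, whose equilibria approximately follow this prescription once the opinions are rescaled to $[0,1]$. The same can be done for the long-run distribution of the indoctrination process.

\subsection{Relation to literature}

The closest work is Ikan and Lagziel (2023), from which we take the game, the process and the question. A later version (Ikan, Lagziel and Raveh, 2024) also predicts that polarization rises monotonically with interconnectedness. The index is due to Esteban and Ray (1994). The game belongs to the family of Tullock (1980) contests with identity-dependent externalities; see Linster (1993) and, on the crowding out of moderates, Klose and Kovenock (2015). Esteban and Ray (1999) show that conflict depends on the distribution of groups in a complex, nonlinear way. We hold the groups fixed and vary what they hear.

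Exposure and expression have been studied in other models as well. Axelrod, Daymude and Forrest (2021) find in simulations that exposure can polarize, and Sarkar and Hadfield (2024) derive apparent polarization from the rational silence of moderates. Campbell, Leister, Ushchev and Zenou (2025) establish a non-monotonic relation between network density and polarization in a model of content sharing. Thus, the idea that connectivity may have a non-monotonic effect is not new. Our contribution is to locate the exact level from which polarization can collapse in the indoctrination game, and to show how little even spacing restricts its comparative statics.

Theorem \ref{thm:any} is in the spirit of the ``anything goes'' theorems of Sonnenschein (1973), Mantel (1974) and Debreu (1974). Its proof uses the approximation scheme of Bernstein (1912).

\section{The game}

There are $k\ge2$ opinions $O_1<\dots<O_k$, each held by a finite, non-empty group of players. Write $d_{ij}=|O_i-O_j|$ and $L=O_k-O_1$. Every player chooses a non-negative effort. Given a profile $\e$, let $E_i$ be the total effort of the $O_i$-players, let $T=\sum_iE_i$, and call $p_i=E_i/T$ the \emph{share} of $O_i$. For an exposure level $\delta\in(0,1]$, define
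\[
S_i=\sum_j\delta^{d_{ij}}E_j,\qquad A_i=\sum_j d_{ij}\,\delta^{d_{ij}}E_j .
\]
An $O_i$-player who exerts effort $e$ receives $-e-A_i/S_i$. The zero profile gives everyone $-\infty$. This is the limited-exposure game of Ikan and Lagziel, without their restriction to three opinions. As in their paper, equilibria are in pure strategies. We often work with the \emph{decay rate} $\lambda=-\ln\delta$, which falls as exposure rises.

We use their polarization index, divided by the range of opinions:
\[
P(\e)=\frac1L\sum_{i,j}p_i^2\,p_j\,d_{ij}.
\]
Its maximal value is $1/4$, attained when $p_1=p_k=1/2$. By Theorem 1 of Ikan and Lagziel (2023), these are the equilibrium shares when $\delta=1$. Multiplying all opinions and efforts by $s>0$ and replacing $\delta$ with $\delta^{1/s}$ preserves both the equilibria and $P$. So we may take $O_1=0$ and $L=1$ whenever convenient.

\section{The collapse of polarization}

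We first ask from which levels polarization can be wiped out by additional exposure.

\begin{definition}
A level $\alpha\in(0,1/4]$ is \emph{collapsible} if for every $\eps>0$ there are a set of opinions, exposure levels $\delta\le\delta'$, and respective equilibria $\e$ and $\e'$, such that $P(\e)\ge\alpha$ and $P(\e')<\eps$.
\end{definition}

If exposure always raised polarization, no level would be collapsible. In fact, exactly the lower half of the scale is.

\begin{theorem}\label{thm:threshold}
A level $\alpha$ is collapsible if and only if $\alpha<1/8$. More precisely:
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that, for every set of opinions, all $\delta\le\delta'$, and all respective equilibria $\e$ and $\e'$,
\[
P(\e)\ge\tfrac18\quad\Longrightarrow\quad P(\e')\ge c .
\]
\item[(ii)] For every $m\ge1$ and $\eps>0$ there are $2m+2$ opinions and exposure levels $\delta_0<\dots<\delta_{2m}$ such that every equilibrium at $\delta_s$ has $P<\eps$ if $s$ is even, and $P>\frac18-\eps$ if $s$ is odd.
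\end{enumerate}
\end{theorem}

In the three-opinion game of Ikan and Lagziel, $P$ rises from about $0.14$ to $0.25$, so that game lies entirely above the threshold. Moreover, the four opinions used in part (ii) for $m=1$ cannot be reduced to three.

\begin{obs}\label{obs:three}
No level is collapsible within the class of games with at most three opinions.
\end{obs}

The proof of Theorem \ref{thm:threshold} rests on three supporting lemmas. The first describes the equilibria, with bounds that do not depend on the number of opinions.

\begin{lemma}\label{lem:basic}
Let $\delta<1$. An equilibrium exists, and a profile is an equilibrium if and only if $E_i>0$ and $A_i=S_i^2$ for every $i$. In every equilibrium:
\begin{enumerate}
\item[(a)] $T\ge\max\{S_i,S_j\}\ge\frac12d_{ij}\delta^{d_{ij}}$ for all $i,j$;
\item[(b)] $E_1\ge S_1/4$ and $E_k\ge S_k/4$;
\item[(c)] $\sum_{i<l<j}p_l\le\lambda d_{ij}(1+2\lambda T)$ for all $i<j$.
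\end{enumerate}
\end{lemma}

The second says that, up to an error term, no opinion is louder than its neighbors combined.

\begin{lemma}\label{lem:local}
Let $L=1$ and $\delta<1$. In every equilibrium, for every $i$ and every $r>0$,
\[
p_i\le\sum_{j\ne i:\ d_{ij}\le2r}p_j+\eta_r,\qquad\text{where }\ \eta_r=\left[(2+1/T)\,e^{-\lambda r}\right]^{1/3}.
\]
In particular, letting $r\to\infty$, no share exceeds $1/2$.
\end{lemma}

The third says that well-separated pairs of opinions behave as separate two-opinion games.

\begin{lemma}\label{lem:pairs}
Fix $n$, and consider a sequence of games with $\delta<1$ and $2n$ opinions, partitioned into $n$ pairs. Let $w_j$ be the distance within pair $j$, and put $q_j=\delta^{w_j}$ and $h=\max_jw_jq_j$. Suppose that $\delta^d\to0$ and $d\delta^d/h\to0$ for all distances $d$ between opinions from different pairs. Then, along every sequence of equilibria, both opinions $i$ of pair $j$ satisfy
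\[
E_i=\frac{w_jq_j}{(1+q_j)^2}+o(h),\qquad S_i=\frac{w_jq_j}{1+q_j}+o(h).
\]
\end{lemma}

For the intuition behind part (ii), place a very narrow pair at one end of the spectrum and a less narrow pair at the other. At a suitably low exposure level only the members of the first pair hear each other, and their dispute is the whole debate. As exposure grows, the second pair joins in and then takes over, because more is at stake for it. Halfway through there are four equal voices, two at each end, and $P$ is close to $1/8$. Before and after, $P$ is close to $0$.

Part (i) shows that no other design does better. A collapse requires low exposure. At low exposure, Lemma \ref{lem:local} keeps $P$ below $1/8$, unless the total effort is exponentially small. In that exceptional case society consists of a few nearly unanimous camps. Additional exposure then strengthens the disputes between camps relative to those within them, so it cannot hand the debate to a single camp.

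\section{Equally spaced opinions}

The most direct extension of the three-opinion game keeps the unit gaps and adds opinions. Monotonicity fails for this extension too.

\begin{theorem}\label{thm:equal}
Let $O_i=i$ for $i=1,\dots,k$. For every sufficiently large $k$ there is $\bar\delta_k>0$ such that $P(\e)>P(\e')$ whenever $\e$ and $\e'$ are equilibria at exposure levels $\delta<\delta'<\bar\delta_k$, respectively.
\end{theorem}

The force that Ikan and Lagziel identify is still present: relative to the center, the two extreme opinions become louder. However, they also crowd out the opinions next to them. With three opinions, the neighbor of an extremist is a centrist, so this adds to polarization. With many opinions, the neighbors are almost extreme themselves. The proof shows that their retreat outweighs the advance of the extremes.

\begin{remark}
The reversal is small, and we do not determine the least $k$ for which it occurs. The next section shows that an arbitrarily small relative perturbation of the gaps can have a large effect on the distribution of the debate.
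\end{remark}

\section{Almost equal spacing: anything goes}

An equilibrium induces two distributions over opinions. One is the vector of shares $p$. The other comes from the indoctrination process of Ikan and Lagziel, in which the successor of an $O_i$-player adopts $O_j$ with probability $Q_{ij}=\delta^{d_{ij}}E_j/S_i$. For $\delta<1$ the matrix $Q$ is positive, and $E_iS_iQ_{ij}$ is symmetric in $i$ and $j$. So its unique stationary distribution is
\[
\pi_i=\frac{E_iS_i}{\sum_jE_jS_j}.
\]
We view $p$ and $\pi$ as distributions on $[0,1]$ by placing opinion $i$ at $(O_i-O_1)/L$. Distances between distributions are measured by the Wasserstein-1 metric $W$, which metrizes weak convergence.

\begin{theorem}\label{thm:any}
Fix $b\in(0,1)$, $\eps>0$, and a continuous path $(\mu_\delta)_{\delta\in[0,b]}$ of distributions on $[0,1]$. There is a finite set of integer opinions, whose largest consecutive gap is at most $1+\eps$ times the smallest, such that for every $\delta\in(0,b]$ and every equilibrium at $\delta$,
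\[
W(p,\mu_\delta)<\eps\qquad\text{and}\qquad W(\pi,\mu_{\delta^2})<\eps .
\]
\end{theorem}

The idea is that a separated pair of width $G+a$, with $G$ large, speaks in proportion to $\delta^a$. Small differences between gaps therefore generate polynomials in $\delta$ with non-negative coefficients, and ratios of such polynomials suffice for the approximation.

In particular, the variance of the debate can follow any continuous function of $\delta$ with values in $[0,1/4]$, up to an arbitrarily small error on $(0,b]$. This does not conflict with Theorem \ref{thm:threshold}, because $P$ depends on the sizes of individual atoms and is not continuous in $W$.

Lemma 2 of Ikan and Lagziel (2023) states that the long-run share of the middle opinion decreases with exposure. In their game, this is the share of the middle third of the spectrum. In general, the share of the middle third is essentially unrestricted.

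\begin{corollary}\label{cor:middle}
For every $b\in(0,1)$, $\eps>0$, and continuous $f:[0,1]\to[0,1]$, there is a set of opinions, spaced as in Theorem \ref{thm:any}, such that $\left|\pi\big([\frac13,\frac23]\big)-f(\delta)\right|<\eps$ for every $\delta\in(0,b]$ and every equilibrium at $\delta$.
\end{corollary}

\section{In conclusion}

The prediction that exposure polarizes does not extend to general sets of opinions, or even to all equally spaced ones. A weaker prediction does extend: a debate that has reached half of the maximal polarization cannot be brought arbitrarily close to unanimity by additional exposure, and one half is the smallest fraction with this property.

In all our examples the two extremes barely hear each other. For a collapse this is unavoidable, since Lemma \ref{lem:basic}(b) gives $P\ge(\delta^L/4)^3$. Two questions remain open. Our proof gives no numerical value for the constant $c$, and we do not know whether polarization is monotone for every three unequally spaced opinions.

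\appendix

\section{Proof of Theorem \ref{thm:threshold}}

\begin{proof}[Proof of part (i)]
Suppose that no such $c$ exists. Then there is a sequence of games with $O_1=0$ and $O_k=1$, decay rates $\lambda\ge\lambda'$, and respective equilibria, such that $P(\e)\ge1/8$ and $P(\e')\to0$. The number of opinions may vary. We suppress the index of the sequence, and all estimates refer to its sufficiently late terms.

Since $P=1/4$ under full exposure, $\lambda'>0$. Under $\e'$, Lemma \ref{lem:basic}(b) gives both extreme opinions a share of at least $e^{-\lambda'}/4$, so $P(\e')\ge e^{-3\lambda'}/64$. Hence $\lambda'\to\infty$ and $\lambda\to\infty$. Let $T$ be the total effort under $\e$. After passing to a subsequence, either $1/T\le e^{o(\lambda)}$, or $T\le e^{-\gamma\lambda}$ for a fixed $\gamma\in(0,1)$.

\medskip\noindent\textbf{Case 1: $1/T\le e^{o(\lambda)}$.}
In this case all quantities refer to $\e$. For fixed $r$, the error in Lemma \ref{lem:local} satisfies $\eta_r\le e^{-\lambda r/3+o(\lambda)}\to0$.

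\emph{Step 1: the debate splits evenly between the two ends.}
Let $\Phi(t)=\sum_{O_i\le t}p_i$. For any $i,j,l$, the distance $d_{il}$ is at most $d_{ij}$ plus the length of the set of points that separate $O_l$ from both $O_i$ and $O_j$. Lemma \ref{lem:local} gives $2p_i\le\sum_{j:\,d_{ij}\le2r}p_j+\eta_r$, where the sum now includes $j=i$. Therefore
\begin{align*}
\tfrac14\le2P(\e)&\le\sum_{i,j,l:\ d_{ij}\le2r}p_ip_jp_l\,d_{il}+\eta_r\\
&\le2r+\eta_r+\int_0^1\left[\Phi^2(1-\Phi)+(1-\Phi)^2\Phi\right]dt
=2r+\eta_r+\tfrac14-\int_0^1\left(\Phi-\tfrac12\right)^2dt .
\end{align*}
As $r$ is arbitrary, the last integral tends to $0$. Since $\Phi$ is monotone, $\Phi(t)\to1/2$ for every $t\in(0,1)$.

\emph{Step 2: there are four main voices.}
Uniformly in $i$,
\[
\sum_lp_ld_{il}=\int_0^{O_i}\Phi\,dt+\int_{O_i}^1(1-\Phi)\,dt\to\tfrac12 ,
\]
so $P(\e)\ge1/8$ implies $\sum_ip_i^2\ge1/4-o(1)$. From now on fix $r=1/10$ and $\eta=\eta_r$. The opinions within distance $2r$ of $O_i$ all lie in $[0,3/4]$ or all lie in $(1/4,1]$. So Lemma \ref{lem:local} gives $\bar p:=\max_ip_i\le1/4+o(1)$. As $\sum_ip_i^2\le\bar p$, we get $\bar p\to1/4$ and $\xi:=\sum_ip_i(\bar p-p_i)\to0$.

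The opinions with $p_i<\bar p-\sqrt\xi$ have a total share $\sigma\le\sqrt\xi$. Each of the others has a share of $1/4+o(1)$, so there are exactly four of them, say $i_1<i_2<i_3<i_4$. By Step 1, the first two converge to $0$ and the last two converge to $1$. Put $z=1-(O_{i_3}-O_{i_2})$, so that $z\to0$. Applying Lemma \ref{lem:local} to each of the four opinions yields
\begin{equation}\label{eq:balance}
|p_{i_1}-p_{i_2}|\le\sigma+\eta,\qquad|p_{i_3}-p_{i_4}|\le\sigma+\eta .
\end{equation}

\emph{Step 3: $\sigma$ and $z$ are exponentially small.}
Write $P(\e)=\int_0^1J(t)\,dt$, where
\[
J(t)=(1-\Phi(t))\sum_{O_i\le t}p_i^2+\Phi(t)\sum_{O_i>t}p_i^2 .
\]
If $t\notin[O_{i_2},O_{i_3})$, then one side of $t$ contains at most one of the four main voices. Hence, uniformly in such $t$,
\[
J(t)\le\tfrac34\cdot\tfrac1{16}+\tfrac14\cdot\tfrac3{16}+o(1)\le\tfrac18-\tfrac1{40}.
\]
Now let $t\in[O_{i_2},O_{i_3})$, and put $u=p_{i_1}+p_{i_2}$ and $v=p_{i_3}+p_{i_4}$. Then $u+v=1-\sigma$ and $u,v\to1/2$. By \eqref{eq:balance}, the two sums of squares in $J(t)$ are at most $u^2/2+\zeta$ and $v^2/2+\zeta$, where $\zeta=(\sigma+\eta)^2/2+\sigma^2\le2\sigma^2+\eta^2$. Thus
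\[
J(t)\le\frac{u^2(v+\sigma)+v^2(u+\sigma)}2+\zeta
\le\frac{(1-\sigma)^3}8+\left(\tfrac14+o(1)\right)\sigma+\zeta
\le\frac18-\frac\sigma{10}+\eta^2 .
\]
Integrating gives $\frac18\le P(\e)\le\frac18-\frac{\sigma+z}{40}+\eta^2$, so $\sigma+z\le40\eta^2$.

Finally, the equilibrium condition of opinion $i_1$ gives
\[
T^2/25\le S_{i_1}^2=A_{i_1}\le T\left(z+\sigma+e^{-\lambda/2}\right).
\]
Hence $T\le25(40\eta^2+e^{-\lambda/2})\le e^{-\lambda/15+o(\lambda)}$, contrary to the assumption of Case 1.

\medskip\noindent\textbf{Case 2: $T\le e^{-\gamma\lambda}$.}
By Lemma \ref{lem:basic}(a), $d_{ij}\le\gamma/2$ implies $d_{ij}\le2e^{-\gamma\lambda/2}$. So the relation $d_{ij}\le\gamma/2$ is an equivalence relation. Call its classes \emph{camps}. They are blocks of consecutive opinions, and their number $n$ is between $2$ and $1+2/\gamma$. We may assume that $n$ is constant. Label the camps so that their diameters satisfy $w_1\ge\dots\ge w_n\ge0$, and note that $\lambda w_1\to0$. Let $g>\gamma/2$ be the least distance between opinions from different camps, and define
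\[
\rho(\ell)=\frac{w_1}{w_2+e^{-\ell g}} .
\]

\emph{Claim.} Along any subsequence, take decay rates $\ell\le\lambda$ with $\ell\to\infty$, and equilibria at these rates. If $\rho(\ell)\to\infty$, then $P\to0$. If $\rho(\ell)$ is bounded, then $P\not\to0$.

The claim completes the proof. Indeed, $P(\e)\ge1/8$ forces $\rho(\lambda)$ to be bounded. Since $\rho$ is non-decreasing, $\rho(\lambda')$ is bounded as well, which contradicts $P(\e')\to0$.

To prove the claim, let all quantities refer to the equilibria at $\ell$. Put $h=e^{-\ell g}$, and let $M_a$ be the total effort of camp $a$. For an opinion $i$ in camp $a$,
\begin{equation}\label{eq:camp}
|S_i-M_a|\le(\ell w_1+h)T=o(T),\qquad M_a^2\le4S_i^2=4A_i\le4(w_a+h)T .
\end{equation}
The loudest camp has $M_a\ge T/n$, so $T\le4n^2(w_1+h)$. In particular, $\ell T\to0$. Applying Lemma \ref{lem:basic}(a) to the endpoints of each camp gives
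\begin{equation}\label{eq:camplower}
T\ge w_1/3,\qquad M_a\ge w_a/3-o(T).
\end{equation}

Suppose that $\rho(\ell)\to\infty$. By \eqref{eq:camp} and \eqref{eq:camplower}, $(M_a/T)^2\le12/\rho(\ell)\to0$ for every $a\ne1$. So camp $1$ has a share tending to $1$ and a diameter tending to $0$, and $P\to0$.

Suppose instead that $\rho(\ell)$ is bounded, so that $T=O(w_2+h)$. We show that, along a subsequence, two camps have shares bounded away from $0$. If $w_2\ge h$ along a subsequence, then $T=O(w_2)$ there, and \eqref{eq:camplower} gives this for camps $1$ and $2$. Otherwise $T=O(h)$. Take opinions $i$ and $j$ with $d_{ij}=g$ and $S_i\ge S_j$, belonging to distinct camps $a$ and $a'$. Lemma \ref{lem:basic}(a) gives $S_i\ge gh/2$, so $M_a/T$ is bounded away from $0$ by \eqref{eq:camp}. Next,
\[
S_j^2=A_j\ge g\,h\,e^{-\ell w_1}M_a ,
\]
so $S_j/T$, and with it $M_{a'}/T$, is also bounded away from $0$.

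By Lemma \ref{lem:basic}(c), the opinions strictly inside a camp have a total share of at most $\ell w_1(1+2\ell T)\to0$. So an endpoint of the first of our two camps has a share bounded away from $0$. The second camp lies at a distance of at least $\gamma/2$ from it. Hence $P$ is bounded away from $0$ along the subsequence.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $n=m+1$ and $\tau\to0$. For $j=1,\dots,n$, pair $j$ is $\{z_j,z_j+w_j\}$, where
\[
w_j=\tau^{2(n-j+1)},\qquad z_j=\begin{cases}2j\tau,&j\text{ odd},\\ 1-2j\tau,&j\text{ even}.\end{cases}
\]
Then $L\to1$, and the distances between different pairs lie in $[\tau,1]$. For $j=1,\dots,m$, consider decay rates in
\[
I_j=\left[\frac1{w_{j+1}},\ \frac1{\tau w_{j+1}}\right].
\]
For $\lambda\in I_j$ we have $\lambda\ge\tau^{-2}$ and $\lambda w_j\le\tau$. Thus $\delta^d\le e^{-1/\tau}$ for distances between pairs, whereas $h\ge w_jq_j\ge\tau^{2n}/2$. So Lemma \ref{lem:pairs} applies along every choice of rates in $I_j$, and hence uniformly on $I_j$.

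Write $f_l=w_lq_l/(1+q_l)^2$. Then $f_j=(1/4+o(1))w_j$. For $l<j$ we have $f_l\le\tau^2w_j$, and for $l>j+1$ we have $f_l\le e^{-1/\tau^2}=o(w_j)$. Only pairs $j$ and $j+1$ remain, and they lie at opposite ends of the spectrum. With $t=f_{j+1}/(f_j+f_{j+1})$, every equilibrium satisfies
\[
P=2\left(\frac t2\right)^2(1-t)+2\left(\frac{1-t}2\right)^2t+o(1)=\frac{t(1-t)}2+o(1).
\]
At the right endpoint of $I_j$ we have $f_{j+1}\le e^{-1/\tau}$, so $t\to0$. At the left endpoint $f_{j+1}$ is a fixed positive multiple of $w_{j+1}=w_j/\tau^2$, so $t\to1$. As $t$ is continuous in $\lambda$, it equals $1/2$ somewhere in between. Thus $P=o(1)$ at both endpoints, and $P=1/8+o(1)$ at an interior point. The $m$ intervals are disjoint, so a sufficiently small $\tau$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:equal}}

\begin{proof}
Let $k\ge20$. We compute the slope of $P$ at $\delta=0$.

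\emph{Step 1: the equilibrium near $\delta=0$.}
Substituting $E_i=2\delta Y_i$ into $S_i^2=A_i$ gives
\begin{equation}\label{eq:Y}
2\Big(\sum_j\delta^{|i-j|}Y_j\Big)^2=\sum_{j\ne i}|i-j|\,\delta^{|i-j|-1}Y_j .
\end{equation}
The equation for the largest coordinate shows that $Y$ is bounded as $\delta\to0$, and Lemma \ref{lem:basic}(a) gives $\sum_iY_i\ge1/4$. So every limit point $y$ is a non-zero, non-negative solution of
\begin{equation}\label{eq:y}
2y_i^2=y_{i-1}+y_{i+1}\qquad(1\le i\le k),
\end{equation}
where $y_i=0$ outside $\{1,\dots,k\}$. A zero coordinate would force its neighbors to vanish, so $y$ is positive. If $\tilde y$ is another positive solution and $s=\max_iy_i/\tilde y_i$, then \eqref{eq:y} at a maximizer gives $s^2\le s$. So $y\le\tilde y$, and likewise $\tilde y\le y$. Thus $y$ is unique, and in particular $y_i=y_{k+1-i}$.

Applying \eqref{eq:y} at a largest and at a smallest coordinate gives $1/2\le y_i\le1$. It then gives $y_i\ge2^{-1/2}$ for $1<i<k$, and $y_1=y_k\ge2^{-3/4}>0.59$. The Jacobian of \eqref{eq:Y} at $\delta=0$ and $Y=y$ is the matrix $M$ given by
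\[
(Mv)_i=4y_iv_i-v_{i-1}-v_{i+1},\qquad v_0=v_{k+1}=0 .
\]
It is strictly diagonally dominant, with a positive diagonal and non-positive entries elsewhere. So it has a non-negative inverse. By the Implicit Function Theorem, for small $\delta$ all equilibria correspond to one smooth curve $Y(\delta)$ with $Y(0)=y$. Hence $P$ is a smooth function of $\delta$ near $0$, and it suffices to prove that $P'(0)<0$.

Since $P$ depends only on shares, we may replace $Y(\delta)$ with $(1+2\delta)Y(\delta)$, whose derivative at $0$ is $v=Y'(0)+2y$. Differentiating \eqref{eq:Y}, and using \eqref{eq:y} and $(My)_i=2y_i^2$, we get
\begin{equation}\label{eq:v}
Mv=r,\qquad r_i=2(y_{i-2}+y_{i+2})-8y_i^3+4y_i^2 .
\end{equation}
The vectors $r$ and $v$ share the symmetry of $y$.

\emph{Step 2: the slope for large $k$.}
All constants in this step are independent of $k$. Put $u_i=1-y_i$, so that $u_0=u_{k+1}=1$. By \eqref{eq:y}, $3u_i\le2(1+y_i)u_i=u_{i-1}+u_{i+1}$. The sequence $b_i=2^{-i}+2^{-(k+1-i)}$ satisfies $3b_i\ge b_{i-1}+b_{i+1}$ and $b_0,b_{k+1}\ge1$. So $u-b$ has no positive maximum, and
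\begin{equation}\label{eq:decay}
0\le1-y_i\le b_i .
\end{equation}
It follows that $|r_i|\le Cb_i$ for a constant $C$. The vector $\beta_i=(3/4)^i+(3/4)^{k+1-i}$ satisfies $(M\beta)_i\ge(2.36-\frac{25}{12})\beta_i\ge b_i/4$. As $M^{-1}$ is non-negative, $|v_i|\le4C\beta_i$.

At $\delta=0$ we have $(k-1)P=N/V^3$, where
\[
V=\sum_iy_i=k+O(1),\qquad N=\sum_{i,j}y_i^2y_j|i-j|=k^3/3+O(k^2).
\]
By \eqref{eq:decay}, both $\sum_jy_j|i-j|$ and $\sum_jy_j^2|i-j|$ equal $k^2/2+O(k\min\{i,k+1-i\})$. By the bound on $v$, the derivatives of $V$ and $N$ in the direction $v$ are therefore
\[
V'=\sum_iv_i=O(1),\qquad N'=\frac{k^2}2\sum_i(2y_i+1)v_i+O(k).
\]
Hence
\[
(k-1)P'(0)=\frac{N'}{V^3}-\frac{3NV'}{V^4}=\frac1{2k}\sum_i(2y_i-1)v_i+O(k^{-2}).
\]
Summing the equations in \eqref{eq:v} gives $\sum_i(4y_i-2)v_i+2v_1=\sum_ir_i$. With $R=\frac12\sum_ir_i$, we obtain
\begin{equation}\label{eq:slope}
(k-1)P'(0)=\frac{R-v_1}{2k}+O(k^{-2}).
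\end{equation}

\emph{Step 3: bounds on $y$.}
By \eqref{eq:decay}, $y_3>0.874$, $y_4>0.937$, and $y_i>0.968$ for $5\le i\le k-4$. By \eqref{eq:y}, $y_2=2y_1^2$ and $y_3=\psi(y_1)$, where $\psi(x)=8x^4-x$ is increasing on $[1/2,1]$. We have
\[
\psi(0.66)<0.874,\qquad\psi(0.67)<0.95,\qquad\psi(0.677)>1 .
\]
The first inequality gives $y_1>0.66$, so $y_2>0.871$ and $y_3=\sqrt{(y_2+y_4)/2}>0.95$. The other two now give
\[
0.67<y_1<0.677,\qquad0.897<y_2<0.917 .
\]
Applying \eqref{eq:y} at $i=4$ and then at $i=3$ yields $y_4>0.979$ and $y_3>0.968$.

\emph{Step 4: $R<0.32$.}
Summing \eqref{eq:y} gives $\sum_i(y_i-y_i^2)=y_1$. Using the identity $4x+4x^2-8x^3=12(x-x^2)-8x(1-x)^2$, we get
\[
\sum_ir_i=\sum_i(4y_i+4y_i^2-8y_i^3)-4(y_1+y_2)=8y_1-4y_2-8\sum_iy_i(1-y_i)^2 .
\]
Keep only the terms $i=1$ and $i=k$ of the last sum, and substitute $y_2=2y_1^2$. Then
\[
R\le4y_1(1-y_1)(2y_1-1)\le4\cdot0.67\cdot0.33\cdot0.354<0.32 .
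\]

\emph{Step 5: $v_1>0.35$.}
By Step 3,
\[
r_1=2y_3-4y_1^2(2y_1-1)>1.28,\qquad r_2=2y_4-4y_2^2(2y_2-1)>-0.85 .
\]
For $3\le i\le(k+1)/2$, the bounds $0\le4y_i-2\le2$ and $y_i\le1$ give
\[
r_i=2(y_{i-2}+y_{i+2})-2y_i^2(4y_i-2)\ge(y_{i-2}+y_{i+2}-2)(4y_i-2)\ge-0.37(4y_i-2).
\]
Also, $0.54(4y_2-2)>0.85$. By symmetry, $r_i\ge-0.54(4y_i-2)$ for every $i$. The all-ones vector satisfies $(M\mathbf 1)_i\ge4y_i-2$, so $M(v+0.54\cdot\mathbf 1)\ge0$, and $v_i\ge-0.54$ for every $i$.

The first two equations in \eqref{eq:v} are $4y_1v_1=r_1+v_2$ and $4y_2v_2=r_2+v_1+v_3$. They give, in turn,
\[
v_1>\frac{1.28-0.54}{2.708}>0.27,\qquad
v_2>\frac{-0.85+0.27-0.54}{3.588}>-0.32,\qquad
v_1>\frac{1.28-0.32}{2.708}>0.35 .
\]
Thus $R-v_1<-0.03$, and \eqref{eq:slope} is negative for all sufficiently large $k$.
\end{proof}

\section{Proofs of Theorem \ref{thm:any} and Corollary \ref{cor:middle}}

\begin{proof}[Proof of Theorem \ref{thm:any}]
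Define a continuous path on $[0,1]$ by $\nu_t=\mu_{\min\{t/(1-t),\,b\}}$ and $\nu_1=\mu_b$. If $B$ is binomial with parameters $m$ and $t$, then the convexity of $W$ gives
\[
W\Big(\sum_{a=0}^m\binom ma t^a(1-t)^{m-a}\nu_{a/m},\ \nu_t\Big)\le\mathbb E\,W(\nu_{B/m},\nu_t).
\]
By uniform continuity and Chebyshev's inequality, we can fix $m$ so that this is below $\eps/4$ for all $t$. At $t=\delta/(1+\delta)$, the weights equal $\binom ma\delta^a/(1+\delta)^m$.

For a large integer $N$, choose disjoint sets $Z_0,\dots,Z_m\subset(0,1)$ with $|Z_a|=N\binom ma$, such that the uniform distribution on $Z_a$ is within $\eps/4$ of $\nu_{a/m}$. Let $\tilde\mu_\delta$ be the distribution that gives each point of $Z_a$ the mass $\delta^a/[N(1+\delta)^m]$. Then
\[
W(\tilde\mu_\delta,\mu_\delta)<\eps/2\qquad\text{for all }\delta\in(0,b].
\]

Fix $n>4/\eps$ so large that the integers $\lceil nz\rceil$, for $z\in\bigcup_aZ_a$, are distinct. We use $2n$ opinions, with $O_1=0$, and pair $j$ is $\{O_{2j-1},O_{2j}\}$. Give pair $j$ the \emph{label} $a$ if $j=\lceil nz\rceil$ for some $z\in Z_a$. Let $H>m$ be an integer and $G=H^2$. A pair with label $a$ has width $G+a$, and every other consecutive gap equals $G+H$.

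As $H\to\infty$, the ratio of the largest gap to the smallest tends to $1$. The rescaled positions of pair $j$ tend to $\frac{2j-2}{2n-1}$ and $\frac{2j-1}{2n-1}$. Both lie in $[\frac{j-1}n,\frac jn]$, and so within $1/n$ of the corresponding point $z$ if the pair is labeled.

Take any sequence $H\to\infty$, any accompanying exposure levels in $(0,b]$, and any equilibria. Some pair has label $0$, so $G\delta^G\le h\le2G\delta^G$ in the notation of Lemma \ref{lem:pairs}. Distances between different pairs satisfy $G+H\le d\le4nG$. Hence $\delta^d\to0$ and $d\delta^d/h\le4nb^H\to0$, and the lemma applies. Since every $q_j\to0$, both $E_i/(G\delta^G)$ and $S_i/(G\delta^G)$ equal $\delta^a+o(1)$ in a pair with label $a$, and $o(1)$ in an unlabeled pair.

Thus $p$ has weights proportional to $\delta^a+o(1)$, and $\pi$ has weights proportional to $\delta^{2a}+o(1)$, with weights $o(1)$ on unlabeled pairs. The pairs with label $0$ keep both normalizing sums bounded away from zero. Therefore
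\[
W(p,\tilde\mu_\delta)\le1/n+o(1),\qquad W(\pi,\tilde\mu_{\delta^2})\le1/n+o(1).
\]
The sequences were arbitrary, so these estimates are uniform over $\delta\in(0,b]$ and over equilibria. Every sufficiently large $H$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:middle}]
Let $\mu_\delta$ put mass $f(\sqrt\delta)$ at $1/2$ and the rest at $0$, and apply Theorem \ref{thm:any} with $\eps/6$. The indicator of $[\frac13,\frac23]$ lies between two $6$-Lipschitz functions that equal $1$ at $1/2$ and $0$ at $0$. Both have integral $f(\delta)$ under $\mu_{\delta^2}$, so their integrals under $\pi$ differ from $f(\delta)$ by less than $\eps$.
\end{proof}

\section{Proof of Lemma \ref{lem:basic}}

\begin{proof}
Call an opinion \emph{voiced} if $E_i>0$. The zero profile is not an equilibrium. Neither is a profile with one voiced opinion, since a speaker would gain by halving her effort. With at least two voiced opinions, the payoff of an $O_i$-player is concave in her effort, with derivative $A_i/S_i^2-1$. So the equilibria are exactly the non-zero profiles for which
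\begin{equation}\label{eq:kkt}
A_i\le S_i^2\ \text{ for every }i,\ \text{ with equality if }E_i>0 .
\end{equation}
Note that any such profile has at least two voiced opinions.

\emph{Part (a).} Write $K_{ij}=\delta^{d_{ij}}$. The triangle inequality gives $\min\{K_{il},K_{jl}\}\ge K_{ij}\max\{K_{il},K_{jl}\}$. Using only the inequalities in \eqref{eq:kkt},
\[
2\max\{S_i,S_j\}^2\ge A_i+A_j\ge\sum_lE_l(d_{il}+d_{jl})\min\{K_{il},K_{jl}\}\ge d_{ij}K_{ij}\max\{S_i,S_j\}.
\]

\emph{Existence.} Keep one player for each opinion, and restrict efforts to $[\theta,L]$, where $0<\theta<L$. A game with compact interval action sets and continuous payoffs, each concave in the player's own action, has a pure equilibrium (Rosen, 1965). In this equilibrium $A_i\ge S_i^2$ if $E_i>\theta$, and $A_i\le S_i^2$ if $E_i<L$. If $E_i=L$, then $A_i\le LS_i\le S_i^2$ as well. By the preceding paragraph, $T\ge L\delta^L/2$. So any limit point as $\theta\to0$ is non-zero and satisfies \eqref{eq:kkt}.

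\emph{Every opinion is voiced.} Fix an equilibrium. For $x\in\mathbb R$ define
\[
S(x)=\sum_jE_je^{-\lambda|x-O_j|},\qquad A(x)=\sum_jE_j|x-O_j|e^{-\lambda|x-O_j|},\qquad F=S^2-A .
\]
By \eqref{eq:kkt}, $F\ge0$ at every opinion and $F=0$ at every voiced one. Away from voiced opinions, $S''=\lambda^2S$ and $A''=\lambda^2A-2\lambda S$. At $O_i$, the derivatives $S'$ and $A'$ jump by $-2\lambda E_i$ and $2E_i$. Hence
\begin{equation}\label{eq:F}
F''=\lambda^2F+\lambda^2S^2+2(S')^2+2\lambda S,\qquad F'(O_i-)-F'(O_i+)=2E_i(1+2\lambda S_i).
\end{equation}
Between two consecutive voiced opinions $F$ is negative, for otherwise it would have a non-negative interior maximum, at which $F''>0$. At distance $t>0$ beyond an outermost voiced opinion $O_i$,
\[
F=S_i^2e^{-2\lambda t}-(S_i^2+tS_i)e^{-\lambda t}<0 .
\]
So $F$ is negative except at voiced opinions, and therefore every opinion is voiced.

\emph{Part (b).} The last display gives $F'(O_1-)=S_1(1+\lambda S_1)$, and $F\le0$ gives $F'(O_1+)\le0$. By \eqref{eq:F}, $2E_1(1+2\lambda S_1)\ge S_1(1+\lambda S_1)$, so $E_1\ge S_1/4$. The case of $O_k$ is symmetric.

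\emph{Part (c).} We may assume that $j\ge i+2$. By Rolle's theorem, $F'$ vanishes somewhere in $(O_i,O_{i+1})$ and somewhere in $(O_{j-1},O_j)$. Between these two points, the downward jumps of $F'$ add up to the integral of $F''$ over the intervals between opinions. As $F\le0$ and $|S'|\le\lambda S\le\lambda T$, equation \eqref{eq:F} gives $2\sum_{i<l<j}E_l\le d_{ij}(3\lambda^2T^2+2\lambda T)$. Dividing by $2T$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}

\begin{proof}
Let $R=\sum_{j\ne i:\,d_{ij}\le2r}p_j$ and $x=p_i-R$. We may assume that $x>0$. Fix $j\ne i$ with $d_{ij}\le r$, and write $S_j-S_i=\sum_lE_l(K_{jl}-K_{il})$, where $K_{ij}=\delta^{d_{ij}}$.

The term $l=i$ equals $-E_i(1-K_{ij})$. For every other $l$ we have $K_{jl}-K_{il}\le K_{jl}(1-K_{ij})\le1-K_{ij}$. If $d_{il}>2r$, we use instead the bound $K_{jl}\le e^{-\lambda r}$. Hence
\[
S_j-S_i\le-(1-K_{ij})\,xT+Te^{-\lambda r}\le Te^{-\lambda r},
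\]
and so $S_j^2\le S_i^2+2T^2e^{-\lambda r}$. Since $E_id_{ij}K_{ij}\le A_j=S_j^2$ and $L=1$,
\begin{align*}
E_iS_i^2=\sum_{j\ne i}E_jE_id_{ij}K_{ij}
&\le\sum_{j\ne i:\ d_{ij}\le r}E_jS_j^2+T^2e^{-\lambda r}\\
&\le RTS_i^2+(2T^3+T^2)e^{-\lambda r}.
\end{align*}
Thus $xTS_i^2\le(2T^3+T^2)e^{-\lambda r}$. As $S_i\ge E_i\ge xT$, we conclude that $x\le\eta_r$.
\end{proof}

\section{Proof of Lemma \ref{lem:pairs}}

\begin{proof}
Eventually $d\delta^d\le h$ for all distances between opinions. So the largest effort $E_i$ satisfies $E_i^2\le A_i\le2nhE_i$, and all efforts are $O(h)$. Fix a pair $j$. Every subsequence has a further subsequence along which $q_j\to q$, $w_jq_j/h\to\theta$, and the two efforts of the pair, divided by $h$, tend to $x$ and $y$. Dividing the two equilibrium conditions by $h^2$ and taking limits gives
\[
(x+qy)^2=\theta y,\qquad(y+qx)^2=\theta x .
\]
If $\theta=0$, then $x=y=0$. If $\theta>0$, subtraction gives $(1-q^2)(x^2-y^2)=\theta(y-x)$, so $x=y$. Lemma \ref{lem:basic}(a) then gives $(1+q)x\ge\theta/2>0$. In both cases $x=y=\theta/(1+q)^2$ and $S_i/h\to\theta/(1+q)$, which proves the lemma.
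\end{proof}

\section{Proof of Observation \ref{obs:three}}

\begin{proof}
For $k=2$, both shares equal $1/2$ by Lemma \ref{lem:local}, so $P=1/4$. For $k=3$, we may take the opinions to be $0,d,1$ with $d\le1/2$. Suppose that $P(\e)\ge\alpha>0$ and $P(\e')\to0$ along a sequence with decay rates $\lambda\ge\lambda'$. As in the proof of Theorem \ref{thm:threshold}, $\lambda'\to\infty$. No share exceeds $1/2$, so two shares under $\e'$ are at least $1/4$. Since $P(\e')\to0$, these are eventually the first two, $d\to0$, and the third share tends to $0$.

For a decay rate $\ell$, put $f=de^{-\ell d}$ and $h=e^{-\ell(1-d)}$. Lemma \ref{lem:basic}(a), the equilibrium condition of the loudest opinion, and that of the third opinion give
\[
f/2\le T\le9(f+h),\qquad E_2h/2\le S_3^2\le Th .
\]
At $\ell=\lambda'$ we have $E_2\ge T/4$ and $S_3\le E_3+hT=o(T)$. So $h=o(T)$, and thus $h/f\to0$. The ratio $h/f$ is non-increasing in $\ell$, so it also tends to $0$ at $\ell=\lambda$. Under $\e$ we then have $p_3^2\le h/T\le2h/f\to0$. Hence $P(\e)\le d+2p_3\to0$, a contradiction.
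\end{proof}

\end{document}
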